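\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of batch greedy convergence rates]{Batch greedy algorithms in reduced basis methods: A short proof of the convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A46, 41A65, 65N15}

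\begin{abstract}
The batch greedy algorithms of Reich, Urban and Vorloeper compute several snapshots per iteration and then apply a bulk criterion or a Proper Orthogonal Decomposition (POD) with a positive threshold. For a compact subset of the unit ball of a Hilbert space, and an error surrogate equivalent to the projection error, their main theorem transfers algebraic and exponential decay of the Kolmogorov widths to the greedy error. We give a short, self-contained proof with the same or better constants.

Both rates come from one observation: among any $2m$ snapshots, there is one whose distance to the span of the others is at most twice the $m$-th width. Removing such snapshots one by one bounds the volume spanned by the greedy basis. The rates then need no determinant lemma, no estimates of singular values and no recursion for the error. For the constant in the comparison with a single width, we add a shortened form of an argument of DeVore, Petrova and Wojtaszczyk.
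\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

The reduced basis method approximates the solution set $\cF$ of a parameterized partial differential equation by a low-dimensional space, see \cite{QMN}. This space is usually spanned by solutions, called \emph{snapshots}, which a weak greedy algorithm picks one at a time. Reich, Urban and Vorloeper \cite{RUV} parallelize the construction. They compute a batch of $b$ snapshots at once and keep its significant part, as determined by a bulk criterion or by a POD with threshold $\lambda\in(0,1]$. Their main result, \cite[Thms.~3.3 and 3.4]{RUV}, bounds the resulting errors $\sigma_n$ in a Hilbert space in terms of the Kolmogorov widths $d_n$ of $\cF$, with explicit constants.

For the classical greedy algorithm, such comparisons go back to \cite{BMPPT,BCDDPW}. The analysis in \cite{RUV} adapts that of DeVore, Petrova and Wojtaszczyk \cite{DPW}. It encodes the algorithm in an infinite triangular matrix and applies a determinant lemma to its diagonal blocks. The rates are then extracted from a recursion for $\sigma_n$, by contradiction and case distinction. Later proofs also use that a product of greedy errors is essentially a volume. Li and Siegel \cite{LS} bound this volume by entropy numbers, and Gilles \cite{Gil} by the singular values of a data matrix. The shortest derivation of the rates from the widths that we know is due to Dusson, Marcati and Penka \cite[\S4.1.1]{DMP}. They write the volume as the product of the singular values of the selected snapshots, bound the tails of these values by the Eckart--Young theorem, and pass from the tails to the individual values. This avoids the recursion and gives constants that are linear in the inverse weakness parameter. It does not treat batches, and its constants differ from those of \cite{RUV}.

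We keep the volume and drop the spectral analysis. A volume is a product of heights, and the vectors may be taken \emph{in any order}. In the greedy order, every height is large. A one-line trace identity produces another order in which every height is small. Comparing the two orders gives
\begin{equation}\label{eq:intro}
 \sigma_1\sigma_2\cdots\sigma_n\le
 \Gamma^{n+1}\,(2d_1)(2d_1)(2d_2)(2d_2)\cdots(2d_{\lceil n/2\rceil}).
\end{equation}
Here $\Gamma=\sqrt b/(\lambda\gamma)$ for the POD version, $\Gamma=1/(\lambda\gamma)$ for the bulk version, and $\gamma$ measures the quality of the error surrogate. Inserting the decay of the widths into a slightly more precise form of \eqref{eq:intro} yields both rates of \cite{RUV}. Bounds for a single height are familiar from the selection of snapshots of maximal volume, see \cite[\S4]{BCDDPW} and, with oversampling, \cite[\S2]{NU}. We have not seen them used to reorder the output of a greedy algorithm.

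The result of \cite{RUV} also compares $\sigma_n$ with a single width $d_m$. For this part, reordering gives the constant $2$ instead of $\sqrt2$. We obtain the stated constant by rescaling the volume once. That step is a shortened version of the argument in \cite{DPW}, and we claim no new idea for it. Our treatment of the POD also repairs one step of the proof in \cite{RUV}, see Remark~\ref{rem:gap}.

Section~\ref{Sec:Greedy} recalls the two algorithms and reduces them to two common properties. Section~\ref{Sec:Analysis} contains the error analysis and ends with the statements of \cite{RUV} in their original form. Appendix~\ref{Sec:Banach} carries the algebraic rate for the bulk version over to Banach spaces, with the loss of a factor $\sqrt n$.

\section{Greedy algorithms}\label{Sec:Greedy}

Except in Appendix~\ref{Sec:Banach}, $X$ is a real Hilbert space. The set $\cF$ is a nonempty compact subset of the unit ball of $X$, and the letter $Y$ denotes finite-dimensional subspaces of $X$.

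\subsection{Errors, widths and surrogates}
We write $\dist(\cF,Y):=\max_{f\in\cF}\dist(f,Y)$. The algorithms generate spaces $\{0\}=V_0\subset V_1\subset\cdots$, one dimension at a time, and $P_n$ is the orthogonal projector onto $V_n$. The greedy errors and the Kolmogorov widths are
\[
 \sigma_n:=\dist(\cF,V_n),\qquad d_m:=\inf_{\dim Y\le m}\dist(\cF,Y).
\]
Both sequences are nonincreasing, and $d_0=\sigma_0\le1$. If $\sigma_n=0$, the algorithm stops and we put $V_k:=V_n$ for $k>n$.

Snapshots are selected by a surrogate $r_n$ with
\[
 c_r\,r_n(f)\le\dist(f,V_n)\le C_r\,r_n(f),\qquad f\in\cF,
\]
for fixed $0<c_r\le C_r$. We set $\gamma:=c_r/C_r$. Since $\sigma_n\le C_r\max_\cF r_n$, every $f\in\cF$ and $t\in(0,1]$ satisfy
\begin{equation}\label{eq:weak}
 r_n(f)\ge t\max_\cF r_n
 \quad\Longrightarrow\quad
 \dist(f,V_n)\ge t\gamma\,\sigma_n.
\end{equation}

Fix $b\in\N$ and $\lambda\in(0,1]$. An iteration that starts from $V_i$ computes a batch $\tilde f_0,\dots,\tilde f_{b-1}\in\cF$, where $\tilde f_0$ maximizes $r_i$ over $\cF$. The other elements may be chosen in any way. The two algorithms differ in how they use the batch.

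\subsection{The batch greedy algorithm with bulk criterion}
Let $n$ be the current dimension. Algorithm~3 of \cite{RUV} takes an element $f$ of the batch with the largest value $r_n(f)$. If $r_n(f)\ge\lambda\max_\cF r_n$, it sets $V_{n+1}:=V_n+\spann\{f\}$ and repeats this step. Otherwise it starts the next iteration.

\subsection{The batch greedy algorithm with POD}
Algorithm~4 of \cite{RUV} computes the singular value decomposition of
\[
 R:\R^b\to X,\qquad
 R\omega:=\sum_{j=0}^{b-1}\omega_j\,(\tilde f_j-P_i\tilde f_j).
\]
Its nonzero singular values $\norm{R}=\theta_0\ge\theta_1\ge\cdots$ satisfy $R\omega^{(k)}=\theta_k\bar f_k$, with unit vectors $\omega^{(k)}\in\R^b$ and orthonormal modes $\bar f_k\perp V_i$. For $k=0,1,\dots$, as long as $\theta_k\ge\lambda\theta_0$, the algorithm sets $V_{i+k+1}:=V_{i+k}+\spann\{\bar f_k\}$.

The following lemma is all we need to know about either algorithm. Representing a mode through the batch is an idea used in \cite{RUV}, whose analysis of the POD builds on \cite{Haa}.

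\begin{lemma}\label{La:prop}
Let $\Gamma:=\sqrt b/(\lambda\gamma)$ for the POD version and $\Gamma:=1/(\lambda\gamma)$ for the bulk version. There are $g_0,g_1,\ldots\in X$ such that, for all $n\in\N_0$, we have $V_{n+1}=V_n+\spann\{g_n\}$ and
\begin{enumerate}
\item[\textbf{(G1)}] $\sigma_n\le\Gamma\dist(g_n,V_n)$;
\item[\textbf{(G2)}] $\dist(g_n,Y)\le\dist(\cF,Y)$ for every $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\sigma_n=0$, take $g_n:=0$. Otherwise, in the bulk version, take the accepted snapshot and use \eqref{eq:weak}. In the POD version, write $n=i+k$ as above and take
\[
 g_n:=\frac1{\sqrt b}\sum_{j=0}^{b-1}\omega^{(k)}_j\tilde f_j.
\]
The absolute values of the coefficients sum to at most $1$, and $\dist(\cdot,Y)$ is a seminorm. This gives (G2). Moreover, $\sqrt b\,g_n-\theta_k\bar f_k\in V_i\subset V_n$ and $\bar f_k\perp V_n$. Hence $V_{n+1}=V_n+\spann\{g_n\}$ and, by \eqref{eq:weak},
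\[
 \sqrt b\,\dist(g_n,V_n)=\theta_k\ge\lambda\norm{R}
 \ge\lambda\norm{\tilde f_0-P_i\tilde f_0}
 \ge\lambda\gamma\,\sigma_i\ge\lambda\gamma\,\sigma_n.\qedhere
\]
\end{proof}

\section{Error analysis}\label{Sec:Analysis}

We treat both versions at once, with $\Gamma\ge1$ and $g_n$ as in Lemma~\ref{La:prop}. The volume spanned by $x_1,\dots,x_k\in X$ is
\[
 \vol(x_1,\dots,x_k):=\sqrt{\det\bigl(\inner{x_i,x_j}\bigr)_{i,j=1}^k}.
\]
It does not depend on the order of the vectors, and it obeys the classical rule ``base times height'',
\begin{equation}\label{eq:base}
 \vol(x_1,\dots,x_k)=\vol(x_1,\dots,x_{k-1})\,
 \dist\bigl(x_k,\spann\{x_1,\dots,x_{k-1}\}\bigr),
\end{equation}
where the empty family has volume $1$. In the greedy order, \eqref{eq:base} and (G1) give
\begin{equation}\label{eq:lower}
 \sigma_0\sigma_1\cdots\sigma_n\le\Gamma^{n+1}\vol(g_0,\dots,g_n).
\end{equation}

\subsection{Convergence rates}\label{Sec:rates}
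The next lemma supplies the second order.

\begin{lemma}\label{La:out}
Let $x_1,\dots,x_k\in X$ lie within distance $\delta$ of a subspace $Y$ with $\dim Y\le m<k$. Then some $x_i$ lies within distance $\frac{k}{k-m}\,\delta$ of the span of the others.
\end{lemma}

\begin{proof}
Let $u_i$ be the component of $x_i$ orthogonal to the other vectors, so that $\norm{u_i}$ is the distance in question. We may assume that no $u_i$ vanishes. Then the $x_i$ form a basis of their span $E$, and the $i$-th coordinate of $x\in E$ is $\inner{x,u_i}/\norm{u_i}^2$.

The orthogonal projector $\Pi$ onto $E\cap Y^\perp$ has rank at least $k-m$. It vanishes on $Y$, so $\norm{\Pi x_i}\le\delta$. Computing its trace on $E$ in the basis $(x_i)$, we find
\[
 k-m\le\tr\Pi=\sum_{i=1}^k\frac{\inner{\Pi x_i,u_i}}{\norm{u_i}^2}
 \le\frac{k\,\delta}{\min_i\norm{u_i}}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
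Put $\eta_j:=\min\{\sigma_0,\,2d_{\lceil j/2\rceil}\}$ for $j\in\N_0$. Then, for all $n\in\N_0$,
\begin{equation}\label{eq:main}
 \sigma_0\sigma_1\cdots\sigma_n\le\Gamma^{n+1}\,\eta_0\eta_1\cdots\eta_n.
\end{equation}
\end{theorem}

\begin{proof}
Consider any $j+1$ of the vectors $g_0,\dots,g_n$. By (G2), Lemma~\ref{La:out} applies to them with $k=j+1$, $m=\lceil j/2\rceil\le k/2$ and any $\delta>d_m$. So one of them lies within $2d_{\lceil j/2\rceil}$ of the span of the others. Its norm is at most $\sigma_0$, by (G2) with $Y=\{0\}$, so it even lies within $\eta_j$ of that span. Remove such a vector for $j=n,n-1,\dots,0$ in turn. By \eqref{eq:base}, this gives $\vol(g_0,\dots,g_n)\le\eta_n\cdots\eta_0$. Now use \eqref{eq:lower}.
\end{proof}

Since $\eta_0=\sigma_0$, the first factors in \eqref{eq:main} cancel and \eqref{eq:intro} follows. (If $\sigma_0=0$, there is nothing to prove.) The rates can now be read off.

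\begin{theorem}\label{th:rates}
Let $C_0,c_0,\alpha>0$.
\begin{enumerate}
\item[(a)] If $d_n\le C_0n^{-\alpha}$ for all $n\in\N$, then
\[
 \sigma_n\le2\,(2e)^\alpha\,\Gamma^{1+1/n}\,C_0\,n^{-\alpha},\qquad n\in\N.
\]
\item[(b)] If $d_n\le C_0e^{-c_0n^\alpha}$ for all $n\in\N$, then
\[
 \sigma_n\le\sqrt{2C_0}\;\Gamma\,e^{-2^{-1-2\alpha}c_0n^\alpha},\qquad n\in\N.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:intro} and $n!\ge(n/e)^n$,
\[
 \sigma_n^n\le\Gamma^{n+1}\prod_{j=1}^n2C_0\,(j/2)^{-\alpha}
 \le\Gamma^{n+1}\bigl(2C_0\,(2e)^\alpha n^{-\alpha}\bigr)^n.
\]

(b) All $\eta_j$ are at most $1$. At least half of the indices $j=0,\dots,n$ satisfy $j\ge n/2$, and for these $\eta_j\le\min\{1,2d_{\lceil n/4\rceil}\}$. Taking the $(n+1)$-th root in \eqref{eq:main} gives
\[
 \sigma_n\le\Gamma\sqrt{2d_{\lceil n/4\rceil}}
 \le\sqrt{2C_0}\;\Gamma\,e^{-c_0(n/4)^\alpha/2}.\qedhere
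\]
\end{proof}

\subsection{Comparison with a single width}\label{Sec:single}
If we keep $m$ fixed while removing vectors, Lemma~\ref{La:out} gives $\vol(g_0,\dots,g_{n-1})\le\binom nm d_m^{\,n-m}$, and hence $\sigma_n\le2\Gamma d_m^{(n-m)/n}$ for $1\le m<n$. To replace $2$ by $\sqrt2$, we use a projector as in Lemma~\ref{La:out} to rescale the volume. For the classical weak greedy algorithm, the resulting estimate is \cite[Thm.~3.2]{DPW}.

\begin{theorem}\label{th:single}
For $N\in\N_0$ and integers $1\le m<K$,
\begin{equation}\label{eq:single}
 \prod_{j=N}^{N+K-1}\sigma_j^2\le\Gamma^{2K}
 \Bigl[\frac Km\Bigr]^m\Bigl[\frac K{K-m}\Bigr]^{K-m}
 \sigma_N^{2m}\,d_m^{2K-2m}.
\end{equation}
In particular, $\sigma_n\le\sqrt2\,\Gamma\,d_m^{(n-m)/n}$ whenever $1\le m<n$.
\end{theorem}

\begin{proof}
We may assume that the left-hand side is positive. Put $x_j:=g_j-P_Ng_j$ for $N\le j<N+K$. The distance of $x_j$ to the span of its predecessors is $\dist(g_j,V_j)\ge\sigma_j/\Gamma$. Thus the $x_j$ span a $K$-dimensional space $E\perp V_N$, and their volume $v$ is at least $\Gamma^{-K}\prod_j\sigma_j$.

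Let $\delta>d_m$ and choose $Y$ with $\dim Y\le m$ and $\dist(\cF,Y)\le\delta$. Let $\Pi$ be the orthogonal projector onto a $(K-m)$-dimensional subspace of $E\cap Y^\perp$. By (G2), we have $\norm{x_j}\le\sigma_N$ and $\norm{\Pi x_j}=\norm{\Pi g_j}\le\delta$. Hence the map
\[
 T:=\frac{\sqrt m}{\sigma_N}\,(I-\Pi)+\frac{\sqrt{K-m}}{\delta}\,\Pi:\ E\to E
\]
satisfies $\norm{Tx_j}^2\le m+(K-m)=K$. By \eqref{eq:base}, a volume is at most the product of the lengths. Therefore
\[
 \Bigl[\frac{m}{\sigma_N^2}\Bigr]^m\Bigl[\frac{K-m}{\delta^2}\Bigr]^{K-m}v^2
 =(\det T)^2v^2=\vol(Tx_N,\dots,Tx_{N+K-1})^2\le K^K.
\]
Letting $\delta\downarrow d_m$ proves \eqref{eq:single}. For the last claim, take $N=0$ and $K=n$. The left-hand side is at least $\sigma_n^{2n}$, we have $\sigma_0\le1$, and $[\frac nm]^m[\frac n{n-m}]^{n-m}\le2^n$ by concavity of the logarithm.
\end{proof}

\subsection{POD and bulk criterion versions}\label{Sec:RUV}
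It remains to insert the value of $\Gamma$. This recovers Theorems~3.3 and 3.4 and Corollary~3.6 of \cite{RUV}.

\begin{corollary}\label{cor:RUV}
Let $b\in\N$ and $\lambda,\gamma\in(0,1]$. The POD version satisfies
\[
 \prod_{i=1}^K\sigma_{N+i}^2\le\frac{b^{K+m}}{(\lambda\gamma)^{2K}}
 \Bigl[\frac Km\Bigr]^m\Bigl[\frac K{K-m}\Bigr]^{K-m}
 \sigma_{N+1}^{2m}\,d_m^{2K-2m}
\]
for $N\in\N_0$ and $1\le m<K$. Moreover, the following hold for $C_0,c_0,\alpha>0$.
\begin{enumerate}
\item[(i)] For $1\le m<n$, we have $\sigma_n\le\sqrt2\,(\lambda\gamma)^{-1}b^{\frac{n+m}{2n}}d_m^{\frac{n-m}n}$. In particular, $\sigma_{2n}\le\sqrt2\,b^{3/4}(\lambda\gamma)^{-1}\sqrt{d_n}$ for $n\in\N$.
\item[(ii)] If $d_n\le C_0n^{-\alpha}$ on $\N$, then $\sigma_n\le C_1n^{-\alpha}$ on $\N$, with
\[
 C_1:=\max\bigl\{2^{5\alpha+1}(\lambda\gamma)^{-2}b^{3/2}C_0,\ 3^\alpha\bigr\}.
\]
\item[(iii)] If $d_n\le C_0e^{-c_0n^\alpha}$ on $\N$, then $\sigma_n\le C_1e^{-c_1n^\alpha}$ on $\N$, where, for any $\epsilon>0$,
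\[
 C_1:=\max\bigl\{\sqrt{2C_0}\,(\lambda\gamma)^{-1}b^{3/4},\ 1+\epsilon\bigr\},
 \qquad
 c_1:=\min\bigl\{2^{-1-2\alpha}c_0,\ \ln C_1\bigr\}.
\]
\end{enumerate}
For every batch size, the bulk version satisfies the same estimates with $b$ replaced by $1$.
\end{corollary}

\begin{proof}
Let $\Gamma=\sqrt b/(\lambda\gamma)$ and recall that $b\ge1$. The product estimate and (i) follow from Theorem~\ref{th:single}, used with $N+1$ in place of $N$ for the former. Part (ii) follows from Theorem~\ref{th:rates}(a), because $2e<2^5$ and $\Gamma^{1+1/n}\le\Gamma^2$. Part (iii) follows from Theorem~\ref{th:rates}(b). For the bulk version, $\Gamma=1/(\lambda\gamma)$.
\end{proof}

\begin{remark}\label{rem:gap}
(a) The exponent of $d_m$ in \cite[Thm.~3.4(i)]{RUV} is printed as $(n-m)/m$. This is a misprint, since the proof and the special case given there both use $(n-m)/n$. The printed form fails for four orthogonal vectors of length $1/2$, with $b=\lambda=\gamma=1$, $n=3$ and $m=1$.

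(b) Estimate (3.5) of \cite{RUV} uses that the scaled modes $\theta_k\bar f_k$ lie within $d_m$ of an optimal $m$-dimensional space. These modes need not belong to $\cF$, and the bound can fail. Take $\cF=\{(\frac12,\frac14),(\frac12,-\frac14)\}\subset\R^2$, $b=2$ and $\lambda=\frac12$. The horizontal axis is optimal and $d_1=\frac14$, but $\theta_1\bar f_1=\pm(0,\frac{\sqrt2}4)$. Lemma~\ref{La:prop} avoids the difficulty by using the unprojected combinations $g_n$. This costs a factor $\sqrt b$. We regain it from $\theta_0\ge\gamma\sigma_i$, where \cite{RUV} uses only $\theta_0\ge\gamma\sigma_i/\sqrt b$.\hfill$\diamond$
\end{remark}

\appendix
\section{Error analysis in Banach spaces}\label{Sec:Banach}

Let $X$ now be a real Banach space. The bulk version still makes sense, and its part of Lemma~\ref{La:prop} does not use the inner product. We pass to Euclidean space by means of the functionals from \cite[\S4]{DPW}.

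\begin{corollary}\label{cor:Banach}
Consider the bulk version in a real Banach space, with $\lambda,\gamma\in(0,1]$. If $d_n\le C_0n^{-\alpha}$ on $\N$ for some $C_0,\alpha>0$, then
\[
 \sigma_n\le4\,(2e)^\alpha(\lambda\gamma)^{-1-1/n}\,C_0\,n^{1/2-\alpha},\qquad n\in\N.
\]
\end{corollary}

\begin{proof}
Fix $n$. By the Hahn--Banach theorem, there are functionals $\phi_j$ of norm at most $1$ that vanish on $V_j$ and satisfy $\phi_j(g_j)=\dist(g_j,V_j)$. The map $\Phi:=(n+1)^{-1/2}(\phi_0,\dots,\phi_n)$ from $X$ to the Euclidean space $\R^{n+1}$ has norm at most $1$. The matrix $(\phi_j(g_i))$ is triangular, so (G1) gives
\[
 \sigma_0\cdots\sigma_n\le\bigl(\Gamma\sqrt{n+1}\bigr)^{n+1}\vol(\Phi g_0,\dots,\Phi g_n).
\]
By (G2), $\dist(\Phi g_j,\Phi Y)\le\dist(\cF,Y)$ for every $Y$. The proof of Theorem~\ref{th:main} therefore bounds this volume by $\eta_0\cdots\eta_n$. Hence Theorem~\ref{th:rates}(a) holds with $\Gamma\sqrt{n+1}$ in place of $\Gamma$. Finally, $(n+1)^{1+1/n}\le4n$.
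\end{proof}

The corresponding bounds in \cite[Cor.~4.2]{DPW} and \cite[App.~A]{RUV} contain an additional factor $n^\beta$ with $\beta>0$. Those in \cite{Woj,Ngu}, specialized to arbitrary Banach spaces, contain a power of $\log n$. The argument of \cite{DMP}, combined with the same map $\Phi$, would remove these factors as well.

\end{document}
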